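# Comonotone Risk Sharing Characterises Law-Invariance under a Common Capacity for Regular Convex Functions on $L^\infty$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We characterise the groups of agents for whom comonotone risk sharing is optimal whatever their risk attitudes. Agent $i$ assesses a bounded loss $Y$ on an atom-less probability space by $F_i(\ell_i(Y))$, where $\ell_i$ is a convex loss function. The function $F_i$ is convex, monotone and regular: on bounded sets, raising a loss changes $F_i$ by little exactly when the raise is small in probability. We prove that comonotone optimal allocations exist for all aggregate risks and all $\ell_1,\dots,\ell_n$ if and only if $F_1,\dots,F_n$ are law-invariant with respect to one continuous capacity. This capacity can always be chosen submodular. If one $F_i$ is differentiable at a constant, it can be chosen to be a probability measure. In this setting, that is a converse to the allocation theorem of Filipović and Svindland.

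**Key words:** comonotone allocations, law-invariant risk measures, submodular capacities, ambiguity, Kusuoka representation.

## 1 Introduction

It is a basic principle of insurance economics that optimally shared risks rise and fall with the aggregate risk. For expected utility with a common prior it is due to Borch [2] and Wilson [23]. Landsberger and Meilijson [14] traced it to an improvement in the concave order. Jouini et al. [11] and Filipović and Svindland [8] established it for convex risk measures that are law-invariant under a common probability (see also [4, 17, 20]).

Filipović and Svindland offer their theorem as a justification for writing contracts as increasing functions of the aggregate risk. This leaves open for which agents that practice is justified. A common probability is not necessary: on finite state spaces, Chateauneuf et al. [5] obtain comonotone optima for Choquet expected utility with a common convex capacity.

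In this paper we give a necessary and sufficient condition, for bounded risks on an atom-less space. There are $n\ge2$ agents, and agent $i$ ranks losses by

$$Y\mapsto F_i(\ell_i(Y)). \tag{1.1}$$

The convex loss function $\ell_i$ describes her attitude to risk. The convex monotone function $F_i$ describes her beliefs and her attitude to ambiguity. We assume that $F_i$ is *regular*, meaning that the priors it uses on bounded sets are uniformly equivalent to the underlying measure. Subject to this, (1.1) covers maxmin, variational [18] and smooth ambiguity [12] preferences. No relation between the $F_i$ is assumed.

Our main result states that comonotone optimal allocations exist for all aggregate risks and all loss functions *if and only if* there is one continuous capacity $v$ such that every $F_i(X)$ depends only on the function $t\mapsto v(X>t)$. Moreover, convexity of the $F_i$ then allows us to take $v$ submodular. Thus, among regular agents, the situations of [8] and [5] are two instances of one condition, and comonotone sharing can fail whenever that condition does.

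Two consequences follow. If one $F_i$ is differentiable at a constant, then law-invariance under a common probability is necessary. If an agent uses the maximum of finitely many equivalent priors, not all equal, then comonotone sharing is suboptimal for some risks and loss functions, whoever her regular partners are.

The closest earlier work is that of Strzalecki and Werner [22]. On finite state spaces, they relate measurability and comonotonicity of efficient allocations to the consistency of the agents' conditional beliefs. Our proposition 4.1 is a consistency statement of their kind. The main new step is to integrate this infinitesimal condition to a capacity. Cherny and Grigoriev [6] also derive law-invariance from a different property, but with the probability given in advance. Liebrich and Wang [15] recover the reference probability of a law-invariant function. Stochastic orders and Kusuoka type results for a given capacity are due to Grigorova [10], and Liu et al. [16] study risk sharing for Choquet quantiles and Choquet Expected Shortfall. Our symmetrisation is in the spirit of the ideal sets of Aumann and Shapley [1], and lemma B.1 adapts Debreu's least concave utility [7].

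The paper is organised as follows. Section 2 states the main result (theorem 2.4). Section 3 reduces the problem to two agents and a symmetric model. Section 4, the core of the proof, produces the capacity. Section 5 treats submodularity and comonotone improvement, and section 6 completes the proofs. Examples follow in section 7. Section A lists the known results we use, and section B contains an auxiliary lemma.

## 2 Statement of Main Result

Let $(\Omega,\mathcal F,\mathbb P)$ be an atom-less probability space, and let $L^\infty=L^\infty(\Omega,\mathcal F,\mathbb P)$ with norm $\|\cdot\|$. Relations between random variables or events hold almost surely. Random variables are *losses*, so our signs are opposite to those of [8]. "Increasing" and "decreasing" are meant in the weak sense.

**Definition 2.1.** A *regular evaluation* is a convex function $F:L^\infty\to\mathbb R$ such that $X\le Y$ implies $F(X)\le F(Y)$, and such that for all uniformly bounded sequences $X_m\le Y_m$,

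$$F(Y_m)-F(X_m)\to0\quad\Longleftrightarrow\quad Y_m-X_m\to0\ \text{ in probability}. \tag{2.2}$$

A *loss function* is a convex, strictly increasing function $\ell:\mathbb R\to\mathbb R$.

After a positive affine transformation we may and do assume $F(0)=0$ and $F(1)=1$. The risk measure of an agent $(F,\ell)$ is the indifference premium $\rho_{F,\ell}(Y)$, that is, the unique $c\in\mathbb R$ with $F(\ell(Y-c))=F(\ell(0))$. It is monotone and convex, and $\rho_{F,\ell}(Y+c)=\rho_{F,\ell}(Y)+c$. If $F$ is itself a convex risk measure, then $\rho_{F,\mathrm{Id}}=F$.

**Definition 2.2.** An *allocation* of $X\in L^\infty$ is a tuple $(Y_1,\dots,Y_n)$ in $L^\infty$ with sum $X$. It is *optimal* for $\rho_1,\dots,\rho_n$ if it minimises $\sum_i\rho_i(Y_i)$. Let $\mathbb A_n$ be the set of tuples of increasing functions $f_1,\dots,f_n:\mathbb R\to\mathbb R$ with sum $\mathrm{Id}$. The allocations $(f_1(X),\dots,f_n(X))$ with $f\in\mathbb A_n$ are called *comonotone*.

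**Definition 2.3.** A *capacity* is an increasing function $v:\mathcal F\to[0,1]$, continuous from below, with $v(\emptyset)=0$ and $v(\Omega)=1$. It is

(i) *continuous* if $\mathbb P(A_m\triangle A)\to0$ implies $v(A_m)\to v(A)$,

(ii) *submodular* if $v(A\cup B)+v(A\cap B)\le v(A)+v(B)$ for all $A,B$.

The *$v$-law* of $X$ is the distribution with survival function $t\mapsto v(X>t)$. A function on $L^\infty$ is *$v$-law-invariant* if it depends only on the $v$-law. We write $X\preceq_vY$ if

$$\int_t^\infty v(X>s)\,ds\le\int_t^\infty v(Y>s)\,ds\quad\text{for all }t\in\mathbb R.$$

The next theorem is our main result. It is proved in section 6.

**Theorem 2.4.** *Let $n\ge2$ and let $F_1,\dots,F_n$ be regular evaluations. The following are equivalent.*

*(i) For all loss functions $\ell_1,\dots,\ell_n$, every $X\in L^\infty$ has a comonotone allocation that is optimal for $\rho_{F_1,\ell_1},\dots,\rho_{F_n,\ell_n}$.*

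*(ii) There is a continuous capacity with respect to which all $F_i$ are law-invariant.*

*(iii) There is a continuous submodular capacity $v$ such that $X\preceq_vY$ implies $F_i(X)\le F_i(Y)$ for all $i$.*

*(iv) For every allocation $(Y_1,\dots,Y_n)$ of any $X\in L^\infty$ there is a comonotone allocation $(Z_1,\dots,Z_n)$ of $X$ with $F_i(\ell(Z_i))\le F_i(\ell(Y_i))$ for all $i$ and all loss functions $\ell$.*

*In this case, $v$ in (iii) can be chosen such that*

$$F_i(X)=\sup_\chi\Big(\int X\,d(\chi\circ v)-\alpha_i(\chi)\Big),\qquad X\in L^\infty. \tag{2.3}$$

*Here the integral is the Choquet integral, $\chi$ runs through the continuous increasing concave functions on $[0,1]$ with $\chi(0)=0$, and $\alpha_i$ takes values in $(-\infty,\infty]$.*

**Remark 2.5.** Condition (i) mentions no reference capacity. The proof shows that $A\mapsto F_1(1_A)$ is one. In (ii) the capacity need not be submodular, so (2.3) is a Kusuoka representation [13] for regular evaluations that are law-invariant under an arbitrary continuous capacity. ∥

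**Remark 2.6.** The loss functions in (i) have to vary, and neither regularity nor the absence of atoms can simply be omitted (examples 7.3 and 7.4). The implication "$\Rightarrow$" in (2.2) excludes Average Value at Risk as an $F_i$. We do not know whether this half of (2.2) is needed. The implication (iii) $\Rightarrow$ (iv) uses no regularity. ∥

**Corollary 2.7.** *In theorem 2.4, let one $F_i$ be Gâteaux differentiable at some constant. Then (i) holds if and only if $F_1,\dots,F_n$ are law-invariant under a common probability measure equivalent to $\mathbb P$.*

**Corollary 2.8.** *In theorem 2.4, let (i) hold and let $F_1$ be sequentially weak\* continuous. Then $F_1(X)=\psi(E_{\mathbb Q}[X])$ for a loss function $\psi$ and a probability measure $\mathbb Q$ equivalent to $\mathbb P$, and all $F_i$ are law-invariant under $\mathbb Q$.*

## 3 Preliminaries and Problem Reduction

Condition (2.2) is equivalent to the following. For all $K,\varepsilon>0$ there is $C$ such that, whenever $-K\le X\le Y\le K$,

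$$F(Y)-F(X)\le\varepsilon+C\,E[Y-X],\qquad E[Y-X]\le\varepsilon+C\,(F(Y)-F(X)). \tag{3.4}$$

Comparing $X$ and $Y$ with $X\wedge Y$ shows that a regular evaluation is continuous under bounded convergence in probability. It is convex and bounded on bounded sets, so it is Lipschitz on bounded sets and subdifferentiable everywhere. Any $Q\in\partial F(X)$ satisfies

$$F(X)-F(X-H)\le\int H\,dQ\le F(X+H)-F(X),\qquad H\in L^\infty. \tag{3.5}$$

Hence $Q$ is a finite measure equivalent to $\mathbb P$. Uniformly over $\|X\|\le K$, its mass is bounded, and $Q(A)$ is small if and only if $\mathbb P(A)$ is small.

From now on $F,F_1,F_2,\dots$ are regular evaluations, and

$$\varphi(A):=F_1(1_A).$$

This is a continuous capacity. It is *strictly monotone*: $\varphi(A)<\varphi(B)$ if $A\subset B$ and $\mathbb P(B\setminus A)>0$. An increasing transformation of a uniform random variable therefore gives a continuously distributed $U$ with $\varphi(U<u)=u$ for all $u\in[0,1]$. We fix such a $U$.

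**Lemma 3.1.** *Let $v$ be a continuous capacity and $w$ a strictly monotone capacity such that $w(A)$ depends only on $v(A)$. Then every $v$-law-invariant function is $w$-law-invariant.*

*Proof.* Let $w(A)=w(B)$. Choose $s,t\in[0,1]$ with $v(U<s)=v(A)$ and $v(U<t)=v(B)$. Then $w(U<s)=w(U<t)$, so $s=t$ and $v(A)=v(B)$. □

Given loss functions $\ell_i$ and an allocation $(Y_i)$ of $X$, consider the following condition on $f\in\mathbb A_n$:

$$F_i(\ell_i(f_i(X)))\le F_i(\ell_i(Y_i))\quad\text{for all }i. \tag{3.6}$$

The $f_i$ are 1-Lipschitz, so (3.6) and strict monotonicity force $f_i(0)\le\|X\|+\|Y_i\|$. Also $\sum_if_i(0)=0$. By the Arzelà–Ascoli theorem, *the solutions of (3.6) lie in a set that is compact for locally uniform convergence and does not depend on the $\ell_i$.*

We call $(F_1,F_2)$ *compatible* if (3.6), with $n=2$, has a solution for all $\ell_1,\ell_2,Y_1,Y_2$.

**Lemma 3.2.** *If (i) of theorem 2.4 holds, then any two of the $F_i$ are compatible.*

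*Proof.* We first solve (3.6) for $n$ agents. Define $c_i\in\mathbb R$ by $F_i(\ell_i(c_i))=F_i(\ell_i(Y_i))$, and let $\rho_i$ be the risk measure of $(F_i,\ell_i(\cdot+c_i))$. Then

$$\rho_i(Z)\le c_i\iff F_i(\ell_i(Z))\le F_i(\ell_i(Y_i)).$$

A comonotone optimal allocation $(Z_i)$ has $\sum_i\rho_i(Z_i)\le\sum_i\rho_i(Y_i)\le\sum_ic_i$. After rebalancing the cash, $\rho_i(Z_i)\le c_i$ for every $i$. This is (3.6).

Now fix $\ell_1,\ell_2,Y_1,Y_2$. For $i\ge3$ take $Y_i=0$ and $\ell_i(y)=\max(y,y/N)$. Let $f$ be a cluster point of solutions of (3.6) as $N\to\infty$. It satisfies (3.6) for $i=1,2$. For $i\ge3$ we get $F_i(f_i(X)^+)\le0$, so $f_i(X)\le0$. Hence $(f_1,\,f_2+\dots+f_n)$ solves the two-agent problem. □

Next we replace the $F_i$ by functions with more symmetry. Let $\Omega_1,\dots,\Omega_k$ be a partition of $\Omega$ into events of positive probability. Equip $\Omega^*=\{1,\dots,k\}\times(0,1)$ with the probability that spreads the mass $\mathbb P(\Omega_j)$ uniformly over $\{j\}\times(0,1)$. The *sections* of a function $V$ on $\Omega^*$ are $V_j=V(j,\cdot)$.

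For $m\in\mathbb N$, split each $\Omega_j$ into $m$ cells of equal probability. Attach to the cells $c$ independent uniform variables $\xi_c$, defined on an auxiliary space with expectation $\mathbf E$. For a bounded Borel function $V$, let $V^m\in L^\infty$ be equal to $V_j(\xi_c)$ on each cell $c\subset\Omega_j$. Fix a free ultrafilter $\mathcal U$ on $\mathbb N$, and define the *symmetrisation*

$$F^*(V):=\lim_{m\to\mathcal U}\mathbf E[F(V^m)],\qquad \varphi^*(A):=F_1^*(1_A).$$

In this paper the star never denotes a conjugate function.

**Lemma 3.3.** *(a) $F^*$ is a regular evaluation on $\Omega^*$ that depends on $V$ only through the distributions of its sections. If $V_j\equiv x_j$ for all $j$, then $F^*(V)=F(\sum_jx_j1_{\Omega_j})$.*

*(b) Given $\varepsilon>0$ and finitely many pairs $(F,V)$, there are $m$ and an outcome of the $\xi_c$ such that $|F(V^m)-F^*(V)|\le\varepsilon$ for all these pairs.*

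*(c) If $(F_1,F_2)$ is compatible, then so is $(F_1^*,F_2^*)$.*

*(d) If $F$ is $\varphi$-law-invariant, then $F^*(V)=F(X)$ whenever the $\varphi^*$-law of $V$ equals the $\varphi$-law of $X$.*

*Proof.* (a) The inequalities (3.4) survive averaging and limits, because $\mathbf E[E[V^m]]$ is the mean of $V$. The other assertions are immediate.

(b) Let $Q\in\partial F(V^m)$. Changing $\xi_c$ lowers $F(V^m)$ by at most $2\sup|V|\,Q(c)$. Moreover, $\sum_cQ(c)^2\le Q(\Omega)\max_cQ(c)$, which tends to $0$ as $m\to\infty$, uniformly in the outcome. By (A2), the variance of $F(V^m)$ tends to $0$. Chebyshev's inequality gives the claim.

(c) Fix $\ell_1,\ell_2$ and Borel functions $Y_1,Y_2$ on $\Omega^*$ bounded by $K$, and let $X=Y_1+Y_2$. The set $\mathcal K=\{f\in\mathbb A_2:|f_1(0)|\le3K\}$ is compact, and $F_i,F_i^*$ are Lipschitz on bounded sets. Applying (b) to a finite net of $\mathcal K$, we find $m$ and an outcome with $|F_i(V^m)-F_i^*(V)|\le\varepsilon$ for $V=\ell_i(Y_i)$ and for all $V=\ell_i(f_i(X))$, $f\in\mathcal K$.

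A solution of (3.6) for $(Y_1^m,Y_2^m)$ lies in $\mathcal K$. It therefore solves (3.6) for $(F_1^*,F_2^*)$ and $(Y_1,Y_2)$ up to $2\varepsilon$. Let $\varepsilon\to0$ and use compactness.

(d) Rounding $V$ and $X$ to a common grid, we may assume $V=a_0+\sum_{i=1}^ra_i1_{A_i}$ with $a_1,\dots,a_r>0$ and nested $A_i$. The function $\Psi(u)=F(a_0+\sum_ia_i1_{\{U<u_i\}})$ is continuous on $[0,1]^r$. Writing $(1_{A_i})^m=1_{A_i^m}$, law-invariance gives

$$F(V^m)=\Psi(\varphi(A_1^m),\dots,\varphi(A_r^m)).$$

By (b), $F^*(V)=\Psi(\varphi^*(A_1),\dots,\varphi^*(A_r))=F(X)$. □

For $x\in[0,1]^k$ put $A_x=\{(j,y):y<x_j\}$ and $\varphi^*(x)=\varphi^*(A_x)$. The vertices of the cube correspond to the unions of the $\Omega_j$. For a subgradient $Q$ of $F^*$, let $q_j$ be its Lebesgue density on $\{j\}\times(0,1)$, and write $q(x)=(q_1(x_1),\dots,q_k(x_k))$.

**Lemma 3.4.** *Let $V$ have decreasing sections, $|V|\le K$, and let $Q\in\partial F^*(V)$.*

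*(a) If $V_j$ is strictly decreasing, then $q_j$ has a decreasing, strictly positive version.*

*(b) For $0<\delta<1/2$ there is $C=C(F^*,K,\delta)$ such that $1/C\le q_j(y)\le C$ for almost every $y$ with $V_j(\delta)>V_j(y)>V_j(1-\delta)$.*

*(c) On each cube $[\delta,1-\delta]^k$, the difference quotients of $\varphi^*$ in the coordinate directions lie between two positive constants.*

*Proof.* Let $B$ and $B+d$ be disjoint Borel subsets of $(0,1)$. Exchanging the values of $V_j$ on these sets leaves $F^*$ unchanged, so it cannot increase $\int V\,dQ$. That is,

$$\int_B(q_j(y)-q_j(y+d))\,(V_j(y)-V_j(y+d))\,dy\ge0.$$

By Fubini's theorem, $V_j(y)>V_j(y')$ implies $q_j(y)\ge q_j(y')$ for almost all $(y,y')$. Since $Q$ is equivalent to the reference measure, (a) follows.

For almost every $y$ as in (b) we obtain

$$Q(\{j\}\times(1-\delta,1))\le\delta\,q_j(y)\le Q(\{j\}\times(0,\delta)),$$
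and (b) follows from (3.4) and (3.5).

For (c), let $D=\{j\}\times[x_j,x_j+h)$ with $\delta\le x_j<x_j+h\le1-\delta$. Apply (b), with $\delta/2$ in place of $\delta$. It shows that the convex function $\theta\mapsto F_1^*(1_{A_x}+\theta1_D)$ has a subgradient in $[h/C,Ch]$ at every $\theta\in(0,1)$. □

## 4 From Comonotone Allocations to a Capacity

We first show that compatible agents can agree on conditional beliefs given any continuously distributed loss.

**Proposition 4.1.** *Let $(F_1,F_2)$ be compatible, let $V\in L^\infty$ have a continuous distribution, and let $Q\in\partial F_1(V)$. For $i=1,2$ and every bounded continuous increasing $T:\mathbb R\to\mathbb R$, the set $\partial F_i(T(V))$ contains a measure of the form $\kappa(V)\,Q$.*

*Proof.* It suffices to treat $i=2$. Indeed, the case $T(V)=V$ then gives a measure $\kappa(V)Q\in\partial F_2(V)$, and we can apply the result again with the agents exchanged.

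Let $R=\|T(V)\|+2$ and $\lambda>0$. On the ball $\mathcal B=\{W:\|W\|\le R\}$ define

$$J_\lambda(W)=F_2(W)+\frac1\lambda\int e^{\lambda(T(V)-W)}\,dQ.$$

*Step 1: $J_\lambda$ attains its minimum over $\mathcal B$ at an increasing function of $V$.* Put

$$\pi=e^{\lambda T(V)}Q,\qquad G_1(w)=\int_0^we^{-\lambda T(t)}\,dt,\qquad G_2(w)=-e^{-\lambda w}/\lambda.$$

Both $G_i$ are concave and strictly increasing, and $J_\lambda(W)=F_2(W)-\int G_2(W)\,d\pi$.

Fix $W\in\mathcal B$ and $N\in\mathbb N$. Take $Y_1=NG_1(V)$, $\ell_1=(NG_1)^{-1}$ and $Y_2=G_2(W)$. Let $\ell_2$ equal $G_2^{-1}$ on $[a,b]=[G_2(-R),G_2(R)]$, continued with slope $1/M$ to the left and slope $M$ to the right. For large $M$ this is a loss function.

Solve (3.6), and pass to a uniformly convergent subsequence as $M\to\infty$. The limit $(Z_1,Z_2)$ is a comonotone allocation of $Y_1+Y_2$. Fix $Q_2\in\partial F_2(0)$. Before the limit we have $\int\ell_2(f_2(Y_1+Y_2))\,dQ_2\le F_2(W)$, so $\int(f_2(Y_1+Y_2)-b)^+\,dQ_2=O(1/M)$. Hence $Z_2\le b$. With $V'=\ell_1(Z_1)$ and $W_N=G_2^{-1}(Z_2\vee a)\in\mathcal B$, the inequalities (3.6) give in the limit

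$$F_1(V')\le F_1(V),\qquad F_2(W_N)\le F_2(W).$$

By concavity of $G_1$ and the subgradient inequality,

$$\int(Z_1-Y_1)\,d\pi=N\int(G_1(V')-G_1(V))\,d\pi\le N\int(V'-V)\,dQ\le0.$$

Therefore $\int G_2(W_N)\,d\pi\ge\int Z_2\,d\pi\ge\int G_2(W)\,d\pi$, and so $J_\lambda(W_N)\le J_\lambda(W)$.

Now $W_N=S_N(G_1(V)+G_2(W)/N)$ for increasing functions $S_N:\mathbb R\to[-R,R]$. By Helly's theorem, a subsequence converges pointwise to an increasing $S$. Almost surely, $G_1(V)$ is a continuity point of $S$. Hence $W_N\to S(G_1(V))$ almost surely along this subsequence, and $J_\lambda(S(G_1(V)))\le J_\lambda(W)$.

So it suffices to minimise over increasing functions of $V$. Helly's theorem provides a minimiser $W^\lambda$ among these.

*Step 2: $W^\lambda\to T(V)$ in probability as $\lambda\to\infty$.* Comparison with $T(V)$ gives $J_\lambda(W^\lambda)\le F_2(T(V))+Q(\Omega)/\lambda$. This implies

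$$\int e^{\lambda(T(V)-W^\lambda)}\,dQ=O(\lambda)\quad\text{and}\quad\limsup_{\lambda\to\infty}F_2(W^\lambda)\le F_2(T(V)).$$

By the first relation, $(T(V)-W^\lambda)^+\to0$ in probability. By the second and (2.2), $F_2(W^\lambda\vee T(V))\to F_2(T(V))$. Using (2.2) again, $(W^\lambda-T(V))^+\to0$ in probability.

*Step 3: Conclusion.* Let $H\in L^\infty$ satisfy $E_Q[H\mid V]=0$, where the conditional expectation is taken under $Q/Q(\Omega)$. Put $H^\lambda=H1_{\{|W^\lambda|\le R-1\}}$.

The function $\theta\mapsto J_\lambda(W^\lambda+\theta H^\lambda)$ has a local minimum at $0$. Its integral term has derivative zero there, since $W^\lambda$ is a function of $V$. By convexity, $F_2(W^\lambda+H^\lambda)\ge F_2(W^\lambda)$. Letting $\lambda\to\infty$ gives

$$F_2(T(V)+H)\ge F_2(T(V)).$$

By (A1), some $Q'\in\partial F_2(T(V))$ vanishes on all such $H$. Thus $\int Y\,dQ'=\int E_Q[Y\mid V]\,dQ'$ for all $Y\in L^\infty$. This says that $dQ'/dQ$ is a function of $V$. □

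We now integrate this condition. A *path* is a continuous piecewise linear map $\gamma:[0,1]\to[0,1]^k$ from $(0,\dots,0)$ to $(1,\dots,1)$ whose coordinates have strictly positive slopes. Let $U_\gamma$ be the function on $\Omega^*$ whose $j$-th section is the inverse of the $j$-th coordinate of $\gamma$. It has a continuous distribution, and $\{U_\gamma<t\}=A_{\gamma(t)}$.

**Proposition 4.2.** *Let $(F_1,F_2)$ be compatible, $F\in\{F_1,F_2\}$, $a_0\in\mathbb R$ and $a_1,\dots,a_r>0$. For $x^1\le\dots\le x^r$ in $[0,1]^k$, the number*

$$F^*\Big(a_0+\sum_{i=1}^ra_i1_{A_{x^i}}\Big)$$

*depends on the $x^i$ only through $\varphi^*(x^1),\dots,\varphi^*(x^r)$.*

*Proof.* Let $\gamma_0,\gamma_1$ be paths. Put $e=\gamma_1-\gamma_0$, $\gamma_s=\gamma_0+se$ and $U_s=U_{\gamma_s}$ for $s\in[0,1]$.

*Step 1: An approximate transport equation.* Fix a compact interval $I\subset(0,1)$. For $t,t_i\in I$ and small $h>0$ define

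$$B_h(s,t)=\frac1h\int_t^{t+h}1_{A_{\gamma_s(\sigma)}}\,d\sigma=\min\Big(1,\frac{(t+h-U_s)^+}{h}\Big),$$

$$\psi_h(s,t)=F_1^*(B_h(s,t)),\qquad\Gamma_h(s,t_1,\dots,t_r)=F^*\Big(a_0+\sum_ia_iB_h(s,t_i)\Big).$$

For fixed $h$, both $\psi_h$ and $\Gamma_h$ are Lipschitz. Below, $C$ denotes constants independent of $h$, $s$ and the $t_i$.

For each $s$ choose $Q^s\in\partial F_1^*(-U_s)$, with decreasing positive densities $q^s_j$ as in lemma 3.4(a). Put

$$b_s(\sigma)=\frac{q^s(\gamma_s(\sigma))\cdot e(\sigma)}{q^s(\gamma_s(\sigma))\cdot\gamma_s'(\sigma)},$$

where $\gamma'_s$ is the right derivative. The functions $b_s$ are uniformly bounded, and each is continuous outside a countable set.

Consider a point $(s,t_1,\dots,t_r)$ at which $\Gamma_h$ is differentiable. The function $W=a_0+\sum_ia_iB_h(s,t_i)$ is a continuous increasing function of $-U_s$. By lemma 3.3(c) and proposition 4.1, there is $Q=\kappa(U_s)Q^s$ in $\partial F^*(W)$. Its densities satisfy $q(\gamma_s(\sigma))=\kappa(\sigma)q^s(\gamma_s(\sigma))$ almost everywhere. With $p=q(\gamma_s)\cdot\gamma_s'$ we thus have $q(\gamma_s)\cdot e=b_sp$. By lemma 3.4(b), $1/C\le p\le C$ almost everywhere on each $(t_i,t_i+h)$.

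By the subgradient inequality, the function

$$(s',t_1',\dots,t_r')\mapsto\sum_i\frac{a_i}h\int_{t_i'}^{t_i'+h}Q(A_{\gamma_{s'}(\sigma)})\,d\sigma$$

touches $\Gamma_h$ from below at the given point, up to an additive constant. It may be differentiated in $s'$ under the integral sign, because the slopes of the paths are bounded below and so $s'\mapsto q\circ\gamma_{s'}$ is continuous into $L^1(0,1)$. Equating partial derivatives gives

$$\partial_{t_i}\Gamma_h=\frac{a_i}h\int_{t_i}^{t_i+h}p\,d\sigma,\qquad\partial_s\Gamma_h=\sum_i\frac{a_i}h\int_{t_i}^{t_i+h}b_s\,p\,d\sigma.$$

Consequently,

$$\frac1C\le\partial_{t_i}\Gamma_h\le C,\qquad\Big|\partial_s\Gamma_h-\sum_ib_s(t_i)\,\partial_{t_i}\Gamma_h\Big|\le C\sum_i\operatorname{osc}_{[t_i,t_i+h]}b_s. \tag{4.7}$$

The function $\psi_h$ is a special case of $\Gamma_h$, so it satisfies (4.7) *with the same $b_s$*. Hence the measurable functions

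$$D_h=\partial_s\Gamma_h-\sum_i\frac{\partial_s\psi_h(s,t_i)}{\partial_t\psi_h(s,t_i)}\,\partial_{t_i}\Gamma_h$$

are uniformly bounded. Along $h=1/m$, they tend to $0$ at every point where all these derivatives exist and the $t_i$ are continuity points of $b_s$. The set where $D_h\not\to0$ is measurable, and almost all its $s$-sections are null. By Fubini's theorem and dominated convergence,

$$D_h\to0\quad\text{in }L^1([0,1]\times I^r). \tag{4.8}$$

No measurable dependence of $Q^s$ on $s$ is needed here.

*Step 2: Integration along level curves.* Let $\tau(s,\cdot)$ be the inverse of $t\mapsto\varphi^*(\gamma_s(t))$. The function $\tau$ is continuous on $[0,1]^2$. We claim that the continuous function

$$\Lambda(s,u_1,\dots,u_r)=F^*\Big(a_0+\sum_ia_i1_{A_{\gamma_s(\tau(s,u_i))}}\Big)$$

satisfies $\Lambda(0,\cdot)=\Lambda(1,\cdot)$.

Fix a compact interval $J\subset(0,1)$, and choose $I$ with $\tau([0,1]\times J)$ in its interior. We have $\varphi^*(\gamma_s(t))\le\psi_h(s,t)\le\varphi^*(\gamma_s(t+h))$. For small $h$ and $u\in J$, the equation $\psi_h(s,t)=u$ therefore has a solution $\tau_h(s,u)\in I$ within distance $h$ of $\tau(s,u)$.

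By (4.7) for $\psi_h$, this solution is unique, and the substitution $u_i=\psi_h(s,t_i)$, with $s$ kept as a variable, is bi-Lipschitz uniformly in $h$. So

$$\Lambda_h(s,u)=\Gamma_h(s,\tau_h(s,u_1),\dots,\tau_h(s,u_r))$$

is Lipschitz. By the chain rule, $\partial_s\Lambda_h$ equals $D_h$ at the corresponding point, almost everywhere. Thus (4.8) gives

$$\int_{J^r}|\Lambda_h(1,u)-\Lambda_h(0,u)|\,du\le C\int_{[0,1]\times I^r}|D_h|\to0.$$

Since $\Lambda_h\to\Lambda$ boundedly and $J$ is arbitrary, the claim follows.

*Step 3: General chains.* Let $(x^i)$ and $(y^i)$ be increasing chains with $\varphi^*(x^i)=\varphi^*(y^i)$. The points $x^i_\varepsilon=(1-\varepsilon)x^i+\frac{\varepsilon i}{r+1}(1,\dots,1)$ lie on a path $\gamma_0$. The analogous points $y^i_\varepsilon$ lie on a path $\gamma_1$. Let $z^i_\varepsilon$ be the point of $\gamma_1$ with $\varphi^*(z^i_\varepsilon)=\varphi^*(x^i_\varepsilon)$. By step 2, the chains $(x^i_\varepsilon)$ and $(z^i_\varepsilon)$ give the same value.

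The points $z^i_\varepsilon$ and $y^i_\varepsilon$ are comparable, and the difference of their $\varphi^*$-values tends to $0$. Regularity yields $z^i_\varepsilon\to y^i$. Letting $\varepsilon\to0$ completes the proof. □

## 5 Submodularity and Comonotone Improvement

Let $\mathcal G$ be the set of continuous increasing functions $g:[0,1]\to\mathbb R$ for which $g\circ\varphi$ is submodular.

**Proposition 5.1.** *Let $F$ be $\varphi$-law-invariant, let $T\in C^1[0,1]$ with $T'<0$, and let $Q\in\partial F(T(U))$. Then $g(u)=Q(U<u)$ is a strictly increasing element of $\mathcal G$.*

*Proof.* The function $g$ is continuous and strictly increasing, because $Q$ is equivalent to $\mathbb P$. Given two events, symmetrise over the partition they generate. By lemma 3.3(a), it suffices to show that $w=g\circ\varphi^*$ satisfies

$$w(x\vee y)+w(x\wedge y)\le w(x)+w(y),\qquad x,y\in[0,1]^k. \tag{5.9}$$

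*Step 1: A subgradient along each path.* For a path $\gamma$ put $\hat U_\gamma=\varphi^*(\gamma(U_\gamma))$, so that $\varphi^*(\hat U_\gamma<u)=u$. By lemma 3.3(d),

$$F^*(S(\hat U_\gamma))=F(S(U))\quad\text{for continuous decreasing }S. \tag{5.10}$$

If $S$ is any Lipschitz function, then $T+\theta S$ is decreasing for small $|\theta|$. Hence

$$F^*\big(T(\hat U_\gamma)+\theta S(\hat U_\gamma)\big)\ge F^*(T(\hat U_\gamma))+\theta\int S\,dg$$

for small $|\theta|$, and by convexity for all $\theta$. By (A1), there is $Q^\gamma\in\partial F^*(T(\hat U_\gamma))$ under which $\hat U_\gamma$ has distribution $dg$. So $G(x)=Q^\gamma(A_x)$ agrees with $w$ on $\gamma$.

By lemma 3.4(a), $G$ is a sum of concave functions of the single coordinates. In particular it is locally Lipschitz in the open cube. Since $g\circ\varphi^*\circ\gamma=G\circ\gamma$, lemma 3.4(c) shows that $g$ is locally Lipschitz on $(0,1)$. Thus $w$ is locally Lipschitz in the open cube.

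*Step 2: Let $0<t_1<t_2<1$, and let $w$ be differentiable at $\gamma(t)$ for almost all $t\in[t_1,t_2]$. Then $\nabla w(\gamma(t))=\nabla G(\gamma(t))$ for almost all such $t$.*

Let $e:[0,1]\to\mathbb R^k$ be continuous, piecewise linear and supported in $[t_1,t_2]$. For small $|s|$, $\gamma_s=\gamma+se$ is a path. By (5.10), $F^*(T(\hat U_{\gamma_s}))$ does not depend on $s$. The subgradient inequality gives

$$\int T(\hat U_{\gamma_s})\,dQ^\gamma\le\int T\,dg.$$

Let $\nu_s$ be the Stieltjes measure of the increasing function $t\mapsto-T(\varphi^*(\gamma_s(t)))$. The left-hand side equals $T(1)g(1)+\int G(\gamma_s)\,d\nu_s$, and the right-hand side equals $T(1)g(1)+\int w(\gamma_s)\,d\nu_s$. Therefore

$$\int_{t_1}^{t_2}(G-w)(\gamma_s(t))\,\nu_s(dt)\le0.$$

As $s\to0$, the integrand divided by $s$ converges boundedly and almost everywhere to $\nabla(G-w)(\gamma)\cdot e$. By lemma 3.4(c), the densities of the $\nu_s$ on $[t_1,t_2]$ lie between two positive constants. They converge weak\* to that of $\nu_0$, since the distribution functions converge. Taking both signs of $s$, we obtain

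$$\int_{t_1}^{t_2}\nabla(G-w)(\gamma)\cdot e\,d\nu_0=0.$$

As $e$ is arbitrary, the claim follows.

*Step 3: Proof of (5.9).* Fix $d\in(0,\infty)^k$. By the theorems of Rademacher and Fubini, on almost every line with direction $d$ the function $w$ is differentiable almost everywhere inside the open cube. Every compact segment of such a line in the open cube is part of a path. By step 2, each $\partial_jw$ agrees almost everywhere on the segment with a decreasing function.

Thus $\sum_id_i\partial_i\partial_jw\le0$ in the sense of distributions. Letting $d$ tend to a unit vector gives $\partial_i\partial_jw\le0$ for all $i,j$. So the mollifications of $w$ satisfy (5.9) on smaller cubes, and (5.9) follows by continuity. □

The next result carries the Landsberger–Meilijson improvement over to capacities. For a capacity $v$ let

$$T^v_X(u)=\inf\{t:v(X>t)\le u\},\qquad 0<u<1.$$

This is the decreasing quantile function of the $v$-law of $X$. The relation $X\preceq_vY$ is the increasing convex order $\le_{icx}$ between the $v$-laws.

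**Proposition 5.2.** *Let $v$ be a submodular capacity. For every allocation $(Y_1,\dots,Y_n)$ of $X\in L^\infty$ there is $f\in\mathbb A_n$ with $f_i(X)\preceq_vY_i$ for all $i$.*

*Proof.* The number $\int_0^uT^v_X$ is the Choquet integral of $X$ with respect to $\min(v,u)$. By (A3),

$$\int_0^uT_X^v\le\int_0^uS\quad\text{for all }u,\qquad\text{where }S=\sum_iT^v_{Y_i}.$$

By (A4), some atom-less space carries a uniform variable $U'$ and a variable $X'$ whose distribution is the $v$-law of $X$, such that $X'\le E[S(U')\mid X']$. Put

$$Y_i'=E[T^v_{Y_i}(U')\mid X']\quad(i\ge2),\qquad Y_1'=X'-\sum_{i\ge2}Y_i'\le E[T^v_{Y_1}(U')\mid X'].$$

By Jensen's inequality, $Y_i'\le_{icx}T^v_{Y_i}(U')$ for all $i$. By (A5), there is $f\in\mathbb A_n$ with $f_i(X')\le_{icx}Y_i'$. Since $f_i$ is continuous and increasing, the distribution of $f_i(X')$ is the $v$-law of $f_i(X)$. □

## 6 Proof of Theorem 2.4

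We prove four implications.

**Step 1:** (i) implies (ii).

*Proof.* We show that each $F_i$ is $\varphi$-law-invariant. Let $X$ and $Y$ have the same $\varphi$-law, and let $K>\max(\|X\|,\|Y\|)$. For $\varepsilon>0$ put

$$X_\varepsilon=-K+\varepsilon\sum_{0\le l\le2K/\varepsilon}1_{\{X>-K+l\varepsilon\}},$$

and define $Y_\varepsilon$ likewise. Symmetrise over the partition generated by $X_\varepsilon$ and $Y_\varepsilon$. The level sets of the two variables correspond to two chains of vertices with equal $\varphi^*$-values. Lemma 3.2, proposition 4.2 and lemma 3.3(a) give $F_i(X_\varepsilon)=F_i(Y_\varepsilon)$. Let $\varepsilon\to0$. □

**Step 2:** (ii) implies (iii) and (2.3).

*Proof.* By lemma 3.1, each $F_i$ is $\varphi$-law-invariant. By proposition 5.1 and lemma B.1, there is a strictly increasing $g_*\in\mathcal G$, with $g_*(0)=0$ and $g_*(1)=1$, of which every strictly increasing $g\in\mathcal G$ is a concave function. Then $v=g_*\circ\varphi$ is a continuous submodular capacity.

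Fix $F=F_i$. Let $T,Q,g$ be as in proposition 5.1, and write $g=\chi\circ g_*$. For every $X$, the variables $X$ and $T_X^\varphi(U)$ have the same $\varphi$-law. Hence

$$F(X)\ge F(T(U))+\int(T^\varphi_X-T)\,dg=\int X\,d(\chi\circ v)+F(T(U))-\int T\,dg. \tag{6.11}$$

Given $X$, choose uniformly bounded functions $T_m$ of this kind that converge to $T_X^\varphi$ at its continuity points. Then $T_m(U)\to T_X^\varphi(U)$ almost surely. So $F(T_m(U))\to F(X)$, and $\int|T_X^\varphi-T_m|\,dg_m\to0$ by (3.5) and (2.2). Thus $F$ is the supremum of the minorants (6.11). This proves (2.3) with

$$\alpha_i(\chi)=\sup_X\Big(\int X\,d(\chi\circ v)-F_i(X)\Big).$$

Finally, $\int X\,d(\chi\circ v)=\int T_X^v\,d\chi$ is monotone for $\preceq_v$ by (A4). This gives (iii). □

**Step 3:** (iii) implies (iv).

*Proof.* Apply proposition 5.2, and note that $Z\preceq_vY$ implies $\ell(Z)\preceq_v\ell(Y)$ for every loss function $\ell$. □

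**Step 4:** (iv) implies (i).

*Proof.* Write $\rho_i=\rho_{F_i,\ell_i}$. Applying (iv) to the loss functions $\ell_i(\cdot-\rho_i(Y_i))$ gives $\rho_i(Z_i)\le\rho_i(Y_i)$. It therefore suffices to minimise $\sum_i\rho_i(f_i(X))$ over $f\in\mathbb A_n$. As in [8], we may rebalance the cash so that all $f_i(0)=0$. These tuples form a compact set, and each $\rho_i$ is 1-Lipschitz on $L^\infty$. So the minimum is attained. □

*Proof of corollary 2.7.* Law-invariance under a common equivalent probability is a case of (ii). Conversely, let (i) hold, and let $Q$ be the derivative of $F_i$ at the constant $c$. By step 1,

$$Q(A)=\lim_{\varepsilon\downarrow0}\frac{F_i(c+\varepsilon1_A)-F_i(c)}{\varepsilon}$$

depends only on $\varphi(A)$. Apply lemma 3.1 with $w=Q/Q(\Omega)$. □

*Proof of corollary 2.8.* Symmetrise over any partition, and identify $x\in\mathbb R^k$ with $\sum_jx_j1_{\Omega_j}$. Let $\bar V\in\mathbb R^k$ be the vector of means of the sections of $V$. For $Z\in L^1$, the variable $E[Z(V^m-\bar V)]$ is centred, with variance at most $\sup|V|^2\sum_cE[|Z|1_c]^2\to0$.

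All $V^m$ are measurable for one countably generated $\sigma$-algebra, for which the weak\* topology is metrisable on bounded sets. So $V^m\to\bar V$ weak\* in probability, and $F_1^*(V)=F_1(\bar V)$.

Define $L(X)\in\mathbb R$ by $F_1(L(X))=F_1(X)$. For $x\in[0,1]^k$, the points $x$ and $(L(x),\dots,L(x))$ have the same $\varphi^*$-value. Proposition 4.2 and continuity give

$$L(a_0+ax+a'y)=a_0+aL(x)+a'L(y)\qquad\text{for }x\le y\text{ in }[0,1]^k\text{ and }a,a'\ge0.$$

Any two vectors are positive affine images of some $x\in[0,\frac12]^k$ and $y\in[\frac12,1]^k$. Hence $L$ is additive and positively homogeneous on simple random variables. By monotonicity and (2.2), $L=E_{\mathbb Q}$ for a probability measure $\mathbb Q$ equivalent to $\mathbb P$. Take $\psi=F_1|_{\mathbb R}$. The last assertion follows from lemma 3.1. □

## 7 Examples

Evaluations in this section are given up to normalisation. The first example shows that the capacity in theorem 2.4 cannot always be chosen additive.

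**Example 7.1.** Let $\mathbb P(B)=1/2$ and

$$v(A)=\tfrac12\sqrt{\mathbb P(A\mid B)}+\tfrac12\sqrt{\mathbb P(A\mid B^c)}.$$

This capacity is continuous and submodular. The functions $F_1(X)=\int X\,dv$ and $F_2(X)=\max(\int e^X\,dv,\ 2\int X\,d\sqrt v)$ are regular and $v$-law-invariant, so (i) holds.

No probability $\mathbb Q\ll\mathbb P$ makes $F_1$ law-invariant. Indeed, take $A\subset B$ and $A'\subset B^c$ of $\mathbb P$-probability $1/4$, and let $D=B\setminus A$. Since $v(A)=v(A')$, the proof of lemma 3.1 would give $\mathbb Q(A)=\mathbb Q(A')$, and hence $v(A\cup D)=v(A'\cup D)$. But these two numbers are $1/2$ and $1/\sqrt2$. ∥

**Example 7.2.** Let $F_1(X)=\max_{\mathbb Q\in\mathcal P}E_{\mathbb Q}[X]$, where $\mathcal P$ is a set of priors equivalent to $\mathbb P$ that is finite or, more generally, compact in total variation. Then $F_1$ is regular and sequentially weak\* continuous. By corollary 2.8, condition (i) fails for all regular $F_2,\dots,F_n$ unless $\mathcal P$ is a singleton. This includes the case where all agents use the same set $\mathcal P$.

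The smooth ambiguity model behaves in the same way. Let $F_1(X)=\int\psi(E_{\mathbb P_\theta}[X])\,\mu(d\theta)$, where $\psi$ is a strictly convex loss function, $\mu$ is a probability, $\mathbb P_\theta\ll\mathbb P$ and $\int\mathbb P_\theta\,\mu(d\theta)=\mathbb P$. This function is regular, and it is sequentially weak\* continuous by dominated convergence. By corollary 2.8 and Jensen's inequality, (i) requires that $\mathbb P_\theta(A)$ be $\mu$-almost surely constant for every event $A$.

For a related collapse result under law-invariance with respect to a probability, see Marinacci [19]. ∥

The last two examples concern the assumptions, see remark 2.6.

**Example 7.3.** If $F_1=F_2$ and $\ell_1=\ell_2$, then $(X/2,X/2)$ is optimal by convexity. So comonotone optimality for one choice of loss functions does not imply (ii). ∥

**Example 7.4.** Let $F_1=\operatorname{ess\,sup}$, which is not regular, and let $F_2$ be the maximum of two different priors equivalent to $\mathbb P$. Then (iv) holds, with $Z_1=\operatorname{ess\,sup}Y_1$ and $Z_2=X-Z_1\le Y_2$. However, (ii) fails: by example 7.2 and theorem 2.4, applied to the pair $(F_2,F_2)$, no continuous capacity makes $F_2$ law-invariant.

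On a finite space, every function is law-invariant under a capacity that takes different values on different events. There (ii) always holds, while (i) fails for expectations under two different priors. ∥

## A Some Known Facts

**(A1)** Let $F:L^\infty\to\mathbb R$ be convex and continuous. Let $L$ be linear on a subspace $\mathcal H$, with $F(X+H)\ge F(X)+L(H)$ for all $H\in\mathcal H$. Then $L$ extends to an element of $\partial F(X)$. This is the Hahn–Banach theorem, applied to the directional derivative of $F$ at $X$.

**(A2)** Let $Z$ be a bounded function of finitely many independent variables $\xi_c$. Let $Z_c$ be obtained by replacing $\xi_c$ with an independent copy. Then $\operatorname{Var}Z\le\sum_c\mathbf E[((Z-Z_c)^+)^2]$. This is the Efron–Stein inequality, see theorem 3.1 in [3].

**(A3)** If $v$ is a submodular capacity and $u\in(0,1]$, then $\min(v,u)$ is submodular. The Choquet integral with respect to an increasing submodular set function is subadditive. See section 4.7 in [9].

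**(A4)** Let $X,Y$ be bounded random variables with decreasing quantile functions $T_X,T_Y$. Then $X\le_{icx}Y$ if and only if $\int_0^uT_X\le\int_0^uT_Y$ for all $u$. This holds if and only if there are copies $X',Y'$ with $X'\le E[Y'\mid X']$. It implies $\int T_X\,d\chi\le\int T_Y\,d\chi$ for every continuous increasing concave $\chi$. See [21] and chapter 2 in [9].

**(A5)** On an atom-less space, every bounded allocation $(Y_1,\dots,Y_n)$ of $X$ admits $f\in\mathbb A_n$ such that each $f_i(X)$ is below $Y_i$ in the convex order. See theorem 3.1 in [4], and also [8, 14, 17].

## B A Debreu Type Argument

**Lemma B.1.** *Suppose that $\mathcal G$ contains a strictly increasing function. Then there is a strictly increasing $g_*\in\mathcal G$, with $g_*(0)=0$ and $g_*(1)=1$, such that $g\circ g_*^{-1}$ is concave for every strictly increasing $g\in\mathcal G$.*

*Proof.* *Step 1: Splitting triples.* For disjoint events $A,D,E$ put

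$$\Delta_g(A,D,E)=g(\varphi(A\cup D\cup E))+g(\varphi(A))-g(\varphi(A\cup D))-g(\varphi(A\cup E)).$$

Then $g\circ\varphi$ is submodular if and only if $\Delta_g\le0$. For $D'\subset D$ we can *split* the triple into $(A,D',E)$ and $(A\cup D',D\setminus D',E)$, and similarly for $E'\subset E$. The quantity $\Delta_g$ is additive under splitting.

Call a triple *below* $u$ if $\varphi(A\cup D\cup E)\le u$, *above* $u$ if $\varphi(A)\ge u$, and *balanced* at $u$ if $\varphi(A\cup D)=\varphi(A\cup E)=u$. We claim that every triple splits into finitely many triples of these three kinds. We use that $\varphi$ takes all intermediate values between two nested events.

Assume $\varphi(A)<u<\varphi(A\cup D\cup E)$. After each split, we rename the remaining triple $(A,D,E)$. If $\varphi(A\cup D)>u$, choose $D'$ with $\varphi(A\cup D')=u$ and split off a triple above $u$. Do the same for $E$. Now $\varphi(A\cup D)$ and $\varphi(A\cup E)$ are at most $u$, and $\varphi(A\cup D\cup E)\ge u$.

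Choose $E'$ with $\varphi(A\cup D\cup E')=u$ and split off $(A,D,E')$, which is below $u$. Then choose $D'$ with $\varphi(A\cup D'\cup E)=u$ and split off $(A,D',E)$, also below $u$. The remaining triple is balanced at $u$.

*Step 2: Choice of $g_*$.* Fix $g_0\in\mathcal G$ with $g_0(0)=0$ and $g_0(1)=1$. Let $\mathcal G_0$ consist of all $g\in\mathcal G$ with the same end values and $g\le g_0$. For $g\in\mathcal G_0$ and $u<u'$, subadditivity of $g\circ\varphi$ gives

$$0\le g(u')-g(u)\le g_0(\varphi(u\le U<u')).$$

So $\mathcal G_0$ is equicontinuous. It is also closed, hence compact in $C[0,1]$. Let $g_*$ minimise $\int_0^1g(u)\,du$ over $\mathcal G_0$. For $u>0$, the space $\Omega$ is a finite union of events with $\varphi\le u$. By subadditivity, $g_*(u)>0$.

*Step 3: Conclusion.* Let $g\in\mathcal G$ be strictly increasing, and suppose that $g_*\circ g^{-1}$ is not convex. Then there are $u_1<u_2$ and $\tilde g=\alpha g+\beta$, with $\alpha\ge0$, such that $\tilde g=g_*$ at $u_1$ and $u_2$, and $\tilde g<g_*$ in between. Let $\hat g$ equal $\tilde g$ on $[u_1,u_2]$ and $g_*$ elsewhere.

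Split an arbitrary triple at $u_1$, and then split the pieces above $u_1$ at $u_2$. Each resulting piece is of one of two types.

- Its four $\varphi$-values lie in one of the intervals $[0,u_1]$, $[u_1,u_2]$, $[u_2,1]$. Then $\Delta_{\hat g}\le0$, since $g_*$ and $\tilde g$ belong to $\mathcal G$.
- It is balanced at $u_1$ or $u_2$. Then $\Delta_{\hat g}\le\Delta_{g_*}\le0$, since $\hat g\le g_*$ with equality at these two points.

So $\hat g\in\mathcal G_0$, which contradicts the minimality of $g_*$.

Hence $g_*\circ g^{-1}$ is convex. It vanishes at the left end point and is positive elsewhere, so it is strictly increasing. Thus $g_*$ is strictly increasing and $g\circ g_*^{-1}$ is concave. □

## References

[1] Aumann, R.J. and Shapley, L.S. (1974), *Values of Non-Atomic Games*, Princeton University Press.

[2] Borch, K. (1962), Equilibrium in a Reinsurance Market, *Econometrica*, 30, 424–444.

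[3] Boucheron, S., Lugosi, G. and Massart, P. (2013), *Concentration Inequalities*, Oxford University Press.

[4] Carlier, G., Dana, R.-A. and Galichon, A. (2012), Pareto Efficiency for the Concave Order and Multivariate Comonotonicity, *Journal of Economic Theory*, 147, 207–229.

[5] Chateauneuf, A., Dana, R.-A. and Tallon, J.-M. (2000), Optimal Risk-Sharing Rules and Equilibria with Choquet-Expected-Utility, *Journal of Mathematical Economics*, 34, 191–214.

[6] Cherny, A.S. and Grigoriev, P.G. (2007), Dilatation Monotone Risk Measures are Law Invariant, *Finance and Stochastics*, 11, 291–298.

[7] Debreu, G. (1976), Least Concave Utility Functions, *Journal of Mathematical Economics*, 3, 121–129.

[8] Filipović, D. and Svindland, G. (2008), Optimal Capital and Risk Allocations for Law- and Cash-Invariant Convex Functions, *Finance and Stochastics*, 12, 423–439.

[9] Föllmer, H. and Schied, A. (2016), *Stochastic Finance: An Introduction in Discrete Time*, 4th edition, de Gruyter.

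[10] Grigorova, M. (2014), Stochastic Dominance with Respect to a Capacity and Risk Measures, *Statistics & Risk Modeling*, 31, 259–295.

[11] Jouini, E., Schachermayer, W. and Touzi, N. (2008), Optimal Risk Sharing for Law Invariant Monetary Utility Functions, *Mathematical Finance*, 18, 269–292.

[12] Klibanoff, P., Marinacci, M. and Mukerji, S. (2005), A Smooth Model of Decision Making under Ambiguity, *Econometrica*, 73, 1849–1892.

[13] Kusuoka, S. (2001), On Law Invariant Coherent Risk Measures, *Advances in Mathematical Economics*, 3, 83–95.

[14] Landsberger, M. and Meilijson, I. (1994), Co-monotone Allocations, Bickel–Lehmann Dispersion and the Arrow–Pratt Measure of Risk Aversion, *Annals of Operations Research*, 52, 97–106.

[15] Liebrich, F.-B. and Wang, R. (2026), Eliciting Reference Measures of Law-Invariant Functionals, preprint, arXiv:2507.13763.

[16] Liu, P., Mao, T. and Wang, R. (2026), Quantiles under Ambiguity and Risk Sharing, preprint, arXiv:2412.19546.

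[17] Ludkovski, M. and Rüschendorf, L. (2008), On Comonotonicity of Pareto Optimal Risk Sharing, *Statistics & Probability Letters*, 78, 1181–1188.

[18] Maccheroni, F., Marinacci, M. and Rustichini, A. (2006), Ambiguity Aversion, Robustness, and the Variational Representation of Preferences, *Econometrica*, 74, 1447–1498.

[19] Marinacci, M. (2002), Probabilistic Sophistication and Multiple Priors, *Econometrica*, 70, 755–764.

[20] Ravanelli, C. and Svindland, G. (2014), Comonotone Pareto Optimal Allocations for Law Invariant Robust Utilities on $L^1$, *Finance and Stochastics*, 18, 249–269.

[21] Strassen, V. (1965), The Existence of Probability Measures with Given Marginals, *Annals of Mathematical Statistics*, 36, 423–439.

[22] Strzalecki, T. and Werner, J. (2011), Efficient Allocations under Ambiguity, *Journal of Economic Theory*, 146, 1173–1194.

[23] Wilson, R. (1968), The Theory of Syndicates, *Econometrica*, 36, 119–132.
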